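# A Direct Proof of the Characterization of the Maximum Likelihood Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Likelihood Set (MLS) of a sample from a finite alphabet consists of the probability mass functions under which no vector of counts, for the same sample size, is more probable than the observed one. Jedynak and Khudanpur (2005) characterized it by one linear inequality for each ordered pair of symbols. Their proof, like the recent one of Elezović (2026), joins two count vectors by a chain of single moves. We give a simpler proof, which compares the two probabilities factor by factor. It uses no chain, multiplier or sorting, and zero probabilities and ties need no separate treatment. The theorem and the underlying factorization are known. Our contribution is the shorter route from one to the other.

## 1 Introduction

Let $n\ge 1$ independent samples be drawn from a probability mass function (pmf) $p=(p_1,\ldots,p_k)$, and let $n_i$ of them take the value $i$. The vector $\hat p=(n_1/n,\ldots,n_k/n)$ is called the *type* of the sample. Jedynak and Khudanpur (2005) estimate $p$ by choosing among the pmfs that make $\hat p$ a most probable type. Their main result, Proposition 1 of their paper, says that these pmfs are exactly the solutions of

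$$
n_j\,p_i\le (n_i+1)\,p_j,\qquad \forall\, 1\le i\ne j\le k. \tag{1}
$$

With $p$ fixed and the counts varying, (1) describes the modes of the multinomial distribution, and in that form it is older. It appears as the hint to an exercise in Feller (1968, Chapter VI, Problem 28), with credit to Moran. It is also the max-min inequality of the Jefferson-D'Hondt method of apportionment (Pukelsheim, 2014). Elezović (2026, Theorem 3.1) collects its equivalent forms. We rely on his account for the contents of Pukelsheim (2014), Finucan (1964) and White and Hendy (2010).

The necessity of (1) is seen by moving one count. The work lies in sufficiency, where $\hat p$ must be compared with distant types. We recall three approaches, so that the reader can see which steps we remove.

### 1.1 Exchange Arguments

Jedynak and Khudanpur start from an arbitrary type and repeatedly move a count from a symbol that has too many to one that has too few. They check that such a move exists, bound the ratio of consecutive probabilities, and follow the $\ell^1$ distance to show that the chain ends at $\hat p$. Elezović argues in the same way with logarithms, assuming that every $p_i$ is positive. If some $p_i$ vanishes, types of probability zero must first be set aside, since the ratios are otherwise undefined.

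In Section 2 there will be no intermediate types and no division by a probability.

### 1.2 Common Multipliers

The multiplier form of (1), due to Finucan (1964), asks for a number $\lambda>0$ with $n_i\le\lambda p_i\le n_i+1$ for all $i$. Combined with the familiar Poisson representation of the multinomial distribution, it gives a second proof. One constructs $\lambda$ from (1), shows that each sequence $m\mapsto(\lambda p_i)^m/m!$ peaks at $m=n_i$, multiplies over $i$, and cancels $\lambda^n$.

We will need neither the multiplier nor the location of the Poisson mode.

### 1.3 Ranked Quotients

D'Hondt's rule ranks the infinitely many quotients $p_i/r$, $r=1,2,\ldots$, and awards one count for each of the $n$ largest. White and Hendy (2010) find multinomial modes by such a ranking. In Elezović's theorem this description is derived from the multiplier form, and its link with the modes rests on the exchange argument.

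These quotients are the idea that we borrow, and the ranking description is the closest antecedent of our proof. We use them to prove (1) directly, comparing only the finitely many quotients in which two given types differ. Nothing is ranked and no maximizer is constructed.

## 2 The Maximum Likelihood Set

Write $\mathcal P^k$ for the set of pmfs on $\{1,\ldots,k\}$, and $\mathcal P^k_n$ for the set of types with denominator $n$. Under $p$, the type $\hat q=(m_1/n,\ldots,m_k/n)$ has probability

$$
f(p,\hat q)\;=\;n!\prod_{i=1}^k\frac{p_i^{m_i}}{m_i!}\;=\;n!\prod_{i=1}^k\;\prod_{r=1}^{m_i}\frac{p_i}{r}, \tag{2}
$$

where $0^0$ and empty products equal $1$. We call the factors $p_i/r$ in (2) the *quotients* of $\hat q$, and tell them apart by their labels $(i,r)$, even when their values coincide. The fact behind the proof is that *every type has exactly $n$ quotients*.

The MLS of the observed type is

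$$
\mathcal M(\hat p)=\{p\in\mathcal P^k:\ f(p,\hat q)\le f(p,\hat p)\ \text{ for all }\hat q\in\mathcal P^k_n\}. \tag{3}
$$

### 2.1 Characterization by Linear Inequalities

**Proposition 1** (Jedynak and Khudanpur, 2005). *Let $\hat p\in\mathcal P_n^k$ have counts $(n_1,\ldots,n_k)$. A pmf $p\in\mathcal P^k$ lies in $\mathcal M(\hat p)$ if and only if it satisfies (1). An equivalent condition is*

$$
\frac{\hat p_i}{\hat p_j+\frac1n}\;\le\;\frac{p_i}{p_j}\;\le\;\frac{\hat p_i+\frac1n}{\hat p_j},\qquad\forall\,1\le i\ne j\le k, \tag{4}
$$

*where $a/0=+\infty$ for $a>0$, and a pair with $p_i=p_j=0$ imposes no condition.*

The last clause only fixes the reading of the undefined ratio $0/0$. The proof is given in the Appendix.

### 2.2 An Illustrative Example

Take $k=3$ and $n=5$, with observed counts $(3,2,0)$ and competing counts $(1,3,1)$. The two types share the quotients $p_1/1$, $p_2/1$ and $p_2/2$. If $C$ is $5!$ times the product of these three, then

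$$
f(p,\hat p)=C\cdot\frac{p_1}{2}\cdot\frac{p_1}{3},\qquad\qquad f(p,\hat q)=C\cdot\frac{p_2}{3}\cdot\frac{p_3}{1}.
$$

For $j=1$, condition (1) says that neither $p_2/3$ nor $p_3/1$ exceeds $p_1/3$. Hence $f(p,\hat q)\le f(p,\hat p)$.

This reasoning includes the boundary point $p=\hat p=(3/5,2/5,0)$. There $f(p,\hat q)=0$, so the first ratio along an exchange chain starting at $\hat q$ would be undefined.

### 2.3 Properties of the Set

By Proposition 1, the MLS is a closed convex polytope, cut from the simplex by at most $k(k-1)$ half-spaces. For completeness we record the further properties that Jedynak and Khudanpur draw from it.

**Proposition 2** (Jedynak and Khudanpur, 2005). *Let $\hat p\in\mathcal P^k_n$ have counts $(n_1,\ldots,n_k)$.*

*(a) For $0\le\beta\le1$, the pmf with entries $(n_i+\beta)/(n+\beta k)$ lies in $\mathcal M(\hat p)$. In particular $\hat p$ does, and it is the only member of $\mathcal P_n^k$ that does.*

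*(b) If $p\in\mathcal M(\hat p)$, then $n_i<n_j$ implies $p_i\le p_j$. Moreover,*

$$
\frac{n_i}{n+k}\le p_i\le\frac{n_i+1}{n}\quad\text{for all } i,\qquad\quad \|p-\hat p\|_1\le\frac{2(k-1)}{n}. \tag{5}
$$

*In particular, $n_i>0$ implies $p_i>0$.*

*(c) If $k$ is fixed and the samples are independent with common pmf $q$, then $\sup_{p\in\mathcal M(\hat p)}\|p-q\|_1\to0$ almost surely as $n\to\infty$.*

This is also proved in the Appendix.

## 3 Conclusion

Up to the constant $n!$, the probability of any type is a product of $n$ quotients. Condition (1) says that no quotient missing from the observed type exceeds one that is present, and both directions of the characterization can be read from this.

The earlier proofs are elementary too, so the gain is one of economy. The chain and its termination argument, the multiplier and the Poisson mode, and the separate care for zero probabilities are all replaced by the remark that two products have equally many factors.

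## A Appendix

*Proof of Proposition 1.* Assume (1), and let $\hat q\in\mathcal P_n^k$ have counts $(m_1,\ldots,m_k)$. A quotient that belongs to $\hat q$ but not to $\hat p$ is some $p_i/r$ with $n_i<r\le m_i$. One that belongs to $\hat p$ but not to $\hat q$ is some $p_j/s$ with $m_j<s\le n_j$. For any two such quotients $i\neq j$, and (1) gives

$$
\frac{p_i}{r}\;\le\;\frac{p_i}{n_i+1}\;\le\;\frac{p_j}{n_j}\;\le\;\frac{p_j}{s}.
$$

Each type has $n$ quotients, so there are equally many of the two kinds. As all factors in (2) are nonnegative, $f(p,\hat q)\le f(p,\hat p)$.

Conversely, let $p\in\mathcal M(\hat p)$. Then $f(p,\hat p)>0$, since it is the largest of probabilities that sum to one. If (1) failed for some $i\ne j$, we would have $n_j>0$. Moving one count from $j$ to $i$ would then replace the factor $p_j/n_j$ of this positive product by the strictly larger $p_i/(n_i+1)$, giving a more probable type. Hence (1) holds.

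Finally, (4) is a restatement of (1). For the pair $(i,j)$ it reads $n_i/(n_j+1)\le p_i/p_j\le(n_i+1)/n_j$. If $p_j>0$, these are the inequalities (1) for $(j,i)$ and $(i,j)$. If $p_j=0<p_i$, both forms say that $n_j=0$. If $p_i=p_j=0$, neither imposes a condition. $\square$

*Proof of Proposition 2.* (a) Multiplying $n_j\le n_j+\beta$ by $n_i+\beta\le n_i+1$ gives (1) for the stated pmf. A type other than $\hat p$ has counts with $m_i>n_i$ and $m_j<n_j$ for some $i,j$. It violates (1), because $n_jm_i\ge n_j(n_i+1)>m_j(n_i+1)$.

(b) If $n_i<n_j$, then $n_jp_i\le(n_i+1)p_j\le n_jp_j$, so $p_i\le p_j$. The inequality in (1) is also true for $i=j$. Summing it over all $j$ gives $np_i\le n_i+1$, and summing it over all $i$ gives $n_j\le(n+k)p_j$. The differences $p_i-\hat p_i$ sum to zero, so at most $k-1$ of them are positive, and $\|p-\hat p\|_1$ is twice the sum of the positive ones. Each is at most $1/n$, which completes (5).

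(c) By (5), the supremum is at most $2(k-1)/n+\|\hat p-q\|_1$. This tends to zero almost surely by the strong law of large numbers. $\square$
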